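# Exact reduction of conditional quantum dynamics: a third-order family with a tight square-root bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close an exact, completely positive reduction of a discrete-time quantum filter can come to the minimal linear one. We construct two-outcome models on $N+3$ levels whose linear filter has dimension three, while every quantum model with the same outcome statistics needs more than $\sqrt{N/2}$ levels. When a parameter of the family is at most $1/(128N^2)$, an explicit reduction to $2\sqrt N+O(\log N)$ levels matches the bound. Reductions obtained by projection, including the one onto the output algebra, need at least $N$ levels. The square-root lower bound follows from a general property of completely positive maps on $d$ levels: a zero of a nonnegative output sequence at a time $N\ge 2d^2$ must be a multiple zero.

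## I. Introduction

A quantum filter can often be replaced by a much smaller linear system with the same outputs. If the smaller model has to run on a quantum device, it must also be completely positive (CP). Grigoletto and Ticozzi [1], building on [2], give a procedure for each task. The minimal linear filter lives on the observable space $\mathscr N^\perp$, and a CP filter is obtained by projecting onto the algebra that this space generates. The second model can be far larger than the first, which raises the question of how much of the difference is due to the method and how much to complete positivity.

In this work we separate the two contributions for an explicit family with two outcomes and $\dim\mathscr N^\perp=3$. The family has a forbidden waiting time $N\geq4$ and a parameter $\varepsilon$. For $0<\varepsilon\le 1/(128N^2)$ we prove the following.

| Model | Dimension |
|---|---|
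| Minimal linear filter | $3$ |
| Best CP reduction | between $\sqrt{N/2}$ and $2\sqrt N+O(\log N)$ |
| Best CP reduction by projection | between $N$ and $N+3$ |
| Algorithm 1 of [1] | $N+3$ |

The lower bounds hold for all $0<\varepsilon\le1$. On this family, the algorithm of [1] can therefore be improved quadratically and no further, and projections cannot deliver the improvement.

The question is related to the CP realization problem [3]. The general dimension bounds of [4], [5] are controlled by the linear order, so they give only constants here. Fanizza, Lumbreras and Winter [6] found third-order linear models with no finite-dimensional quantum realization. Those models are not instances of the reduction problem, and their obstruction gives no growth rate. To our knowledge, no tight polynomial bound at fixed linear order was known.

Our family follows the classical example of Benvenuti and Farina [7], in which late zeros of an impulse response force large positive realizations. For classical models, an isolated zero at time $N$ requires order $\sqrt N$ states [8]. With positive real poles and fixed linear order, it requires order $N$ states in cone-generated realizations [9]. The argument of [8] cannot extend to quantum models, since interference lets a qubit forbid any single waiting time, as Slim shows [10]. We show that the quantum obstruction is the *multiplicity* of the zero.

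The proof uses growth of spans of Kraus products, as in the quantum Wielandt inequalities [11]–[13]. These concern primitive maps, whereas we need arbitrary ones. The structure theory of [14] covers that generality, at lengths exponential in the number of blocks. We prove a different factorization that holds at quadratic length.

Section II introduces the problem and the family, and Section III computes the reductions of [1]. Section IV proves the lower bound and Section V gives the matching construction. Section VI applies the results to projections and to perfect and imperfect measurements.

## II. Model and problem definition

We write $\mathfrak B(\mathbb C^d)$ for the $d\times d$ complex matrices and $\mathbb N=\{0,1,\dots\}$. A *block algebra* is an algebra $\mathscr A=\bigoplus_i\mathfrak B(\mathbb C^{d_i})$. It has $d=\sum_i d_i$ *levels*, and $d\le\dim\mathscr A=\sum_i d_i^2$. A CP map on $\mathscr A$ extends to $\mathfrak B(\mathbb C^d)$ by first deleting the off-diagonal blocks. We bound $d$ from below and $\dim\mathscr A$ from above, so our results hold for both measures of size.

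### A. Conditional evolutions and their reductions

Following [1], a *conditional evolution* (CE) consists of CP maps $\{\mathcal M_k\}_{k\in\Omega}$ with $\sum_k\mathcal M_k^\dagger(\mathbb 1)=\mathbb 1$, and of observables $\{O_j\}$ that include $\mathbb 1$. For a record $w=k_1\cdots k_t$, let $\mathcal M_w=\mathcal M_{k_t}\circ\dots\circ\mathcal M_{k_1}$. The record has probability $\mathbb P_\rho[w]=\operatorname{tr}[\mathcal M_w(\rho)]$, and the outputs are $\operatorname{tr}[O_j\mathcal M_w(\rho)]$.

**Definition 1.** A *reduction* of a CE is a second CE on a block algebra $\check{\mathscr A}$, together with a linear map $\Phi$ that sends states to states. For every $\rho$ and $w$, the second CE started from $\Phi(\rho)$ must give the same probability and outputs as the first started from $\rho$.

**Problem 1.** Given a CE, find the least size of a reduction.

This is the optimization version of [1, Problem 1].

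### B. Dynamics of interest

Fix an integer $N\ge4$, and numbers $\varepsilon\in[0,1]$ and $\lambda\in(0,1)$. Consider the polynomials
$$h_{-2}(t)=1,\qquad h_{-1}(t)=t,\qquad h_j(t)=(t-j)(t-j+\varepsilon)\quad(0\le j\le N).$$
All are nonnegative on $\mathbb N$. The shift $(Sh)(t)=h(t+1)$ acts on them by
$$Sh_j=h_{j-1}\ \ (j\ge1),\qquad Sh_0=h_0+2h_{-1}+(1+\varepsilon)h_{-2},$$
$$Sh_{-1}=h_{-1}+h_{-2},\qquad Sh_{-2}=h_{-2}.$$
Write these relations as $Sh_j=\sum_iA_{ij}h_i$, with $A_{ij}\ge0$. Let $Z(h)=\sum_{t\ge0}\lambda^th(t)$ and $Z_j=Z(h_j)>0$.

**Definition 2.** The CE $\Sigma_{N,\varepsilon}$ acts on $\mathbb C^{N+3}$, with basis $|{-2}\rangle,\dots,|N\rangle$. Its only observable is $\mathbb 1$, and its instrument is
$$\mathcal M_0(\rho)=\lambda\sum_{i,j}\frac{A_{ij}Z_i}{Z_j}\,\rho_{jj}\,|i\rangle\langle i|,\qquad \mathcal M_1(\rho)=\sum_j\frac{h_j(0)}{Z_j}\,\rho_{jj}\,|N\rangle\langle N|.$$

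The instrument is normalized because $Z_j=h_j(0)+\lambda\sum_iA_{ij}Z_i$. Outcome $1$ resets the system to $|N\rangle$, and induction on $t$ gives
$$\mathbb P_{|j\rangle\langle j|}[0^t1]=\lambda^th_j(t)/Z_j.\tag{1}$$
The record is thus a renewal process in which two consecutive ones are never separated by exactly $N$ zeros. None of the dimension bounds below depends on $\lambda$.

## III. Observability and linear reduction

The observable space of a CE is $\mathscr N^\perp=\operatorname{span}\{\mathcal M_w^\dagger(O_j)\}$, where $w$ may be empty. Its dimension is that of the minimal linear filter, and Algorithm 1 of [1] returns a model on $\operatorname{alg}(\mathscr N^\perp)$. We first record that complete positivity costs nothing below dimension three.

**Proposition 1.** *A CE with $\dim\mathscr N^\perp=2$ has a reduction on $\mathbb C\oplus\mathbb C$.*

*Proof.* Shift and rescale a nonscalar Hermitian element of $\mathscr N^\perp$ to obtain $F_1$ with extreme eigenvalues $0$ and $1$. Put $F_0=\mathbb 1-F_1$. Then $c_0F_0+c_1F_1\ge0$ only if $c_0,c_1\ge0$. Hence $\mathcal M_k^\dagger(F_i)=\sum_jA^{(k)}_{ij}F_j$ with $A^{(k)}_{ij}\ge0$ and $\sum_{k,i}A^{(k)}_{ij}=1$. These matrices define the reduced instrument, with $\Phi(\rho)=\operatorname{tr}[F_0\rho]\oplus\operatorname{tr}[F_1\rho]$. Each $O_j$ is a combination of $F_0$ and $F_1$, so the outputs are recovered. ∎

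**Proposition 2.** *For $\Sigma_{N,\varepsilon}$ we have $\dim\mathscr N^\perp=3$, and $\operatorname{alg}(\mathscr N^\perp)$ is the full diagonal algebra, of dimension $N+3$.*

*Proof.* For a linear functional $\ell$ on the polynomials of degree at most two, put
$$D_\ell=\sum_j\frac{\ell(h_j)}{Z_j}|j\rangle\langle j|.$$
These operators form a three-dimensional space. With $\mathrm{ev}_t$ denoting evaluation at $t$,
$$\mathbb 1=D_Z,\qquad\mathcal M_0^\dagger(D_\ell)=\lambda D_{\ell\circ S},\qquad\mathcal M_1^\dagger(D_\ell)=\frac{\ell(h_N)}{Z_N}D_{\mathrm{ev}_0}.$$
So $\mathscr N^\perp$ lies in this space. It contains every $D_{\mathrm{ev}_t}$, and therefore equals it. The polynomials $h_j/Z_j$ are distinct, so the $D_\ell$ separate the basis states and generate all diagonal matrices. ∎

## IV. Quantum model reduction: the lower bound

### A. Powers of an operator subspace

A product of operator subspaces denotes the span of the products of their elements, and $\mathscr K^0=\mathbb C\mathbb 1$. The next result shows that a high power of any subspace factors through a single matrix.

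**Proposition 3.** *Let $\mathscr K\subseteq\mathfrak B(\mathbb C^d)$ be a subspace and let $N\ge2d^2$. There are integers $a\ge0$ and $m\ge1$ with $N=2a+m$, and a matrix $G\in\mathscr K^m$, such that*

1. $\operatorname{rank}G^2=\operatorname{rank}G$;
2. $\mathscr K^{m+a}G=\mathscr K^aG^2$;
3. $\mathscr K^N=\mathscr K^aG\mathscr K^a$.

*Proof.* A property of tuples of elements of $\mathscr K$ is *generic* if it holds on a nonempty Zariski-open set. Such sets are dense and closed under finite intersections. A matrix that depends polynomially on the tuple generically attains its maximal rank.

*Step 1: ranks.* Let $r_j$ be the maximal rank of a product of $j$ elements of $\mathscr K$, with $r_0=d$. This sequence is nonincreasing. Let $\nu$ be the first index with $r_{\nu+1}=r_\nu$, and put $r=r_\nu$. Then $\nu\le d-r$.

If $r=0$, then $\mathscr K^N=0$ and we take $a=0$, $m=N$, $G=0$. Otherwise put $a=dr-1$ and $m=N-2a$, so that
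$$m\ge2d(d-r)+2\ge2\nu+2.$$
For generic $X_0,\dots,X_\nu$, the product $X_0\cdots X_\nu$ has rank $r$. Hence
$$\operatorname{ran}(X_0\cdots X_\nu)=\operatorname{ran}(X_0\cdots X_{\nu-1}).\tag{2}$$

*Step 2: absorbing one factor.* Let $\phi_j$ be the maximal dimension of $\mathscr K^jX_1\cdots X_\nu$ over $X_1,\dots,X_\nu\in\mathscr K$. Then $\phi_0=1$ and $\phi_j\le dr$. The dimension of $\mathscr K^jY$ depends on $Y$ only through its range. By (2), the left side of
$$\mathscr K^jX_0X_1\cdots X_\nu\subseteq\mathscr K^{j+1}X_1\cdots X_\nu$$
therefore has generic dimension $\phi_j$. It follows that $\phi_j\le\phi_{j+1}$, and so $\phi_j=\phi_{j+1}$ for some $j\le a$. For this $j$ the inclusion is generically an equality. Multiplying on the left by $\mathscr K^{a-j}$ gives, generically,
$$\mathscr K^aX_0X_1\cdots X_\nu=\mathscr K^{a+1}X_1\cdots X_\nu.\tag{3}$$
The transposed subspace has the same ranks $r_j$. The same argument applied to it gives, generically,
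$$X_0\cdots X_{\nu-1}X_\nu\mathscr K^a=X_0\cdots X_{\nu-1}\mathscr K^{a+1}.\tag{4}$$

*Step 3: choice of $G$.* Call $X=(X_1,\dots,X_m)$ *admissible* if every window of $\nu+1$ consecutive terms of its periodic extension satisfies (2)–(4). Each window involves distinct entries of $X$, because $m\ge\nu+1$. Admissibility is thus generic. Fix an admissible $X$ in a Zariski-open set $\mathcal U$ of admissible tuples, and let $G=X_1\cdots X_m$.

By (2), deleting the last factor of a product of more than $\nu$ consecutive terms preserves its range. Doing so $m$ times in $G^2$ proves claim 1. Applying (3) $m$ times to $\mathscr K^aG^2$ proves claim 2.

*Step 4: independence of the tuple.* Put $\mathscr W(Y)=\mathscr K^aY_1\cdots Y_m\mathscr K^a$. For admissible $Y$, repeated use of (3), or of (4), gives
$$\mathscr W(Y)=\mathscr K^{a+m-\nu}Y_{m-\nu+1}\cdots Y_m\mathscr K^a=\mathscr K^aY_1\cdots Y_\nu\mathscr K^{a+m-\nu}.$$
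So $\mathscr W(Y)$ is determined by the last $\nu$ entries of $Y$, and also by the first $\nu$. These two groups are disjoint.

Let $Y'=(X_1,\dots,X_\nu,Y_{\nu+1},\dots,Y_m)$. The condition $Y,Y'\in\mathcal U$ is Zariski-open in $Y$ and holds at $Y=X$. Under this condition, $\mathscr W(Y)=\mathscr W(Y')=\mathscr W(X)$. By density, $\mathscr W(Y)\subseteq\mathscr W(X)$ for every tuple $Y$. The spaces $\mathscr W(Y)$ together span $\mathscr K^N$, which proves claim 3. ∎

### B. Late zeros are multiple zeros

An *exponential polynomial* is a finite sum $F(t)=\sum_\mu p_\mu(t)\mu^t$ on $\mathbb N$, with polynomials $p_\mu$ and distinct $\mu\in\mathbb C\setminus\{0\}$. This representation is determined by the values of $F$ at large $t$. Define
$$\partial F(t)=\sum_\mu\big(p_\mu'(t)+p_\mu(t)\log|\mu|\big)\mu^t.$$
If all $\mu$ are positive, $\partial$ is the ordinary derivative. Checking on terms $t^i\mu^t$ shows that, in general,
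$$\partial(F_1F_2)=(\partial F_1)F_2+F_1\,\partial F_2,\qquad\partial_k\big[F(N+mk)\big]=m\,(\partial F)(N+mk).\tag{5}$$
By the Jordan form, the entries of the powers of any matrix eventually agree with exponential polynomials.

**Proposition 4.** *Let $\mathcal T$ be a CP map on $\mathfrak B(\mathbb C^d)$, let $\rho,E\ge0$, and put $f(t)=\operatorname{tr}[E\,\mathcal T^t(\rho)]$. Let $F$ be the exponential polynomial that agrees with $f$ for large $t$. If $f(N)=0$ for some $N\ge2d^2$, then $\partial F(N)=0$.*

*Proof.* Let $\mathscr K$ be the span of the Kraus operators of $\mathcal T$, and take $a,m,G$ from Proposition 3. Choose bases $\{B_i\}$ of $\mathscr K^aG$ and $\{Y_l\}$ of $\mathscr K^a$. For $\alpha=(i,l)$ and $k\in\mathbb N$, put
$$Q_\alpha(k)=B_iG^kY_l.$$
By claim 3, the $Q_\alpha(0)$ span $\mathscr K^N$. By claim 2, each Kraus operator $L$ of $\mathcal T^m$ satisfies $LB_i\in\operatorname{span}_j\{B_jG\}$. Hence there are matrices $\Gamma^L$, independent of $k$, with
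$$LQ_\alpha(k)=\sum_\beta\Gamma^L_{\beta\alpha}Q_\beta(k+1).$$
Expand the Kraus operators of $\mathcal T^N$ in the $Q_\alpha(0)$ and apply $\mathcal T^m$ repeatedly. This gives
$$\mathcal T^{N+mk}(\rho)=\sum_{\alpha,\beta}c_{\alpha\beta}(k)\,Q_\alpha(k)\,\rho\,Q_\beta(k)^\dagger,\qquad c(k+1)=\sum_L\Gamma^Lc(k)\Gamma^{L\dagger}.$$
The recursion is linear with constant coefficients. So each $c_{\alpha\beta}$ eventually agrees with an exponential polynomial $\tilde c_{\alpha\beta}$.

Now put $R_\alpha(k)=E^{1/2}Q_\alpha(k)\rho^{1/2}$. These matrices have two properties.

- *Their entries are exponential polynomials on all of $\mathbb N$, including $k=0$.* Indeed, $B_i\in\mathscr K^aG$, so $R_\alpha(k)$ depends linearly on $G^{k+1}$. By claim 1, the Jordan blocks of $G$ at the eigenvalue $0$ have size one, and they do not contribute to $G^{k+1}$.
- *They vanish at $k=0$.* Indeed, $0=f(N)=\sum_K\|E^{1/2}K\rho^{1/2}\|_{HS}^2$, where $K$ runs over the Kraus operators of $\mathcal T^N$. These span $\mathscr K^N$, which contains $Q_\alpha(0)$.

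For large $k$ we have
$$F(N+mk)=\sum_{\alpha,\beta}\tilde c_{\alpha\beta}(k)\operatorname{tr}\big[R_\alpha(k)R_\beta(k)^\dagger\big].$$
Both sides are exponential polynomials, so the identity holds for all $k\in\mathbb N$. After expanding the trace, every term on the right has two factors that vanish at $k=0$. By (5), $m\,\partial F(N)=0$. ∎

**Proposition 5.** *Let $0<\varepsilon\le1$. Suppose that an instrument on $d$ levels, started from some state $\tau$, reproduces the outcome probabilities of $\Sigma_{N,\varepsilon}$ started from $|N\rangle$. Then $d>\sqrt{N/2}$.*

*Proof.* Call the instrument $\{\check{\mathcal M}_0,\check{\mathcal M}_1\}$. Take $\mathcal T=\lambda^{-1}\check{\mathcal M}_0$, $E=Z_N\check{\mathcal M}_1^\dagger(\mathbb 1)$ and $\rho=\tau$. By (1), $f=h_N$. Since $h_N(N)=0$ and $h_N'(N)=\varepsilon\ne0$, Proposition 4 forces $N<2d^2$. ∎

*Remark 1.* The bound uses a single initial state. Allowing a nonlinear $\Phi$, or exploiting a known initial condition $|N\rangle$, does not avoid it.

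## V. Quantum model reduction: a matching construction

Throughout this section $x=t-N$, so that $h_N(t)=x^2+\varepsilon x$. We produce the linear term with two short cycles, up to a periodic error. We then remove that error from the quadratic term.

### A. Realizations and their composition

We say that a sequence $g$ has *size* $s$ if $g(t)=\operatorname{tr}[E\,\mathcal T^t(\rho)]$ for all $t\in\mathbb N$, where $\mathcal T$ is CP on a block algebra $\mathscr A$ with $\dim\mathscr A\le s$, and $\rho,E\in\mathscr A$ are positive semidefinite. No normalization is required yet. We use three rules.

**(R1)** Sizes add under nonnegative linear combinations and multiply under pointwise products. This follows by taking direct sums and tensor products.

**(R2)** If $g$ has size $s$, then $t\mapsto\sum_{i<t}g(i)$ has size $s+1$. Use the map $X\oplus z\mapsto\mathcal T(X)\oplus(z+\operatorname{tr}[EX])$, start from $\rho\oplus0$, and read out $z$.

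**(R3)** If the sequences $u_i$ lie in a shift-invariant space of dimension at most $r$, then $\sum_i|u_i|^2$ has size $r^2$. Use the shift as the only Kraus operator, $\rho=\sum_iu_iu_i^\dagger$, and $E=\mathrm{ev}_0^\dagger\mathrm{ev}_0$.

### B. Two building blocks

The first block is a version of Popoviciu's formula for the two-coin problem [15, Ch. 1].

**Proposition 6.** *Let $p=\lceil\sqrt N\rceil$, $q=p+1$ and $\kappa=\varepsilon pq$. For $m\in\{p,q\}$, let $b_m:\mathbb Z\to\mathbb R$ be $m$-periodic, with $b_m(0)=0$ and $b_m(x)\ge\kappa$ whenever $m\nmid x$. Then $\varepsilon x+b_p(x)+b_q(x)$ has size $p+q$.*

*Proof.* Define
$$g(t)=\#\{\,0\le s<t:\ s\equiv N\ (\mathrm{mod}\ p),\ \ s\equiv t\ (\mathrm{mod}\ q)\,\},$$
and let $k_0=\lfloor N/p\rfloor<q$. Write $s=N+pk$. The conditions become $-k_0\le k<x/p$ and $k=ql-x$ with $l\in\mathbb Z$. Thus $g(t)$ counts the integers $l$ with $(x-k_0)/q\le l<x/p$, and
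$$g(t)=\lceil x/p\rceil-\lceil(x-k_0)/q\rceil.$$
The endpoints are in reverse order only for $-N\le x<-pk_0$. There both ceilings equal $-k_0$, so the formula still holds. Consequently
$$g(t)=\frac{x}{pq}+U(x)+V(x),\qquad U(x)=\Big\lceil\frac xp\Big\rceil-\frac xp,\qquad V(x)=\frac xq-\Big\lceil\frac{x-k_0}q\Big\rceil.$$
The functions $U$ and $V$ have periods $p$ and $q$, vanish at $0$, and are smaller than $1$. So $u=b_p-\kappa U$ and $v=b_q-\kappa V$ are nonnegative, and the sequence to be realized is $\kappa g(t)+u(x)+v(x)$.

On the commutative algebra with coordinates $(y_i)_{i\in\mathbb Z_p}$ and $(z_i)_{i\in\mathbb Z_q}$, consider the nonnegative system
$$y_i(t+1)=y_{i-1}(t),\qquad z_i(t+1)=z_{i-1}(t)+\kappa\,\delta_{i,1}\,y_0(t).$$
Start it from $y_i(0)=\delta_{i,-N}$ and $z_i(0)=v(-N-i)$. Then $y_i(t)=\delta_{i,x}$ and $z_0(t)=v(x)+\kappa g(t)$. The output $z_0+\sum_iu(i)y_i$ is the required sequence. ∎

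The second block uses repeated halving of an angle, the device behind the logarithmic-size lifts of regular polygons in [16], [17].

**Proposition 7.** *For every integer $m\ge2$ there is an $m$-periodic function $P_m$, with $P_m(0)=0$ and $P_m(x)\ge1/(2m^2)$ whenever $m\nmid x$, such that $2x^2-P_m(x)$ has size $36J+56$. Here $J=\lceil3\log_2N\rceil+2$.*

*Proof.* Put $L_j=2^jm/\pi$ and $\sigma_j(x)=L_j^2\sin^2(x/L_j)$. The double-angle formula gives
$$\sigma_j(x)-\sigma_{j-1}(x)=\big(L_j\sin^2(x/L_j)\big)^2.$$
This has size $9$ by (R3), so $\sigma_J-\sigma_0$ has size $9J$.

Let $L=L_J\ge2N^3$ and $\Delta(x)=x^2-\sigma_J(x)$. The function $\Delta$ is even and satisfies $0\le\Delta(x)\le x^4/(3L^2)$. With $\gamma=L^2\sin^2(1/L)\in[0,1]$,
$$\Delta(x+2)-2\Delta(x+1)+\Delta(x)=2(1-\gamma)\cos^2\frac{x+1}L+2(1+\gamma)\sin^2\frac{x+1}L.$$
This has size $4$ by (R3). Applying (R2) twice shows that
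$$\Delta(x)-\Delta(N)+\beta t,\qquad\beta:=\Delta(N)-\Delta(N-1),\tag{6}$$
has size $6$. Moreover $|\beta|\le1/(12N^2)$, so
$$x^2+\tfrac14+\Delta(N)-\beta t=(x-\beta/2)^2+c,\qquad c=\tfrac14+\Delta(N)-\beta N-\tfrac{\beta^2}4>0.\tag{7}$$
This has size $4$ by (R3). Adding $\sigma_J-\sigma_0$, (6) and (7), we find that $2x^2+\frac14-\sigma_0(x)$ has size $9J+10$.

Multiply this sequence by $\sin^2(\pi x/m)$, which has size $4$. Then add $2x^2\cos^2(\pi x/m)$, which has size $16$. The result has size $36J+56$ and equals $2x^2-P_m(x)$, where
$$P_m(x)=\Big(\frac{m^2}{\pi^2}\sin^2\frac{\pi x}m-\frac14\Big)\sin^2\frac{\pi x}m.$$
If $m\nmid x$, then $\sin^2(\pi x/m)\ge4/m^2$. Hence $P_m(x)\ge(4/\pi^2-1/4)\cdot4/m^2\ge1/(2m^2)$. ∎

### C. The reduced model

We now turn a realization of $h_N$ into an instrument. The change of gauge is the usual one for finitely correlated states [18].

**Proposition 8.** *If $h_N$ has a realization of size $s$ on $d$ levels, then $\Sigma_{N,\varepsilon}$ has a reduction with $\dim\check{\mathscr A}\le s+2$, at most $d+2$ levels, and a CP trace-preserving map $\Phi$.*

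*Proof.* Let $(\mathscr A,\mathcal T,\rho,E)$ realize $h_N$, and put $\rho_j=\mathcal T^{N-j}(\rho)$ for $0\le j\le N$. Adjoin a summand $\mathbb C\oplus\mathbb C$ with dynamics $(y,z)\mapsto(y,y+z)$ and output $z$. In it, take $\rho_{-1}=(1,0)$ and $\rho_{-2}=(0,1)$. Then $\operatorname{tr}[E\,\mathcal T^t(\rho_j)]=h_j(t)$ for all $j$ and $t$.

Let $\Pi\in\mathscr A$ project onto the sum of the supports of all the $\mathcal T^t(\rho_j)$. The block algebra $\Pi\mathscr A\Pi$ is $\mathcal T$-invariant. Restricting to it, we may assume that a finite sum of the $\mathcal T^t(\rho_j)$ is positive definite. Pairing with that sum shows that the series
$$W=\sum_{t\ge0}\lambda^t\,\mathcal T^{\dagger t}(E)$$
converges. It satisfies $W=E+\lambda\mathcal T^\dagger(W)$ and $\operatorname{tr}[W\rho_j]=Z_j$.

Let $\check{\mathscr A}$ be the compression of $\mathscr A$ to the support of $W$. Put $\Theta(X)=W^{1/2}XW^{1/2}$ and $\Theta^-(X)=W^{-1/2}XW^{-1/2}$, with inverses taken on that support. Define
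$$\tau_j=\Theta(\rho_j)/Z_j,\qquad\check{\mathcal M}_0=\lambda\,\Theta\mathcal T\Theta^-,\qquad\check{\mathcal M}_1(X)=\operatorname{tr}[E\,\Theta^-(X)]\,\tau_N.$$
The $\tau_j$ are states, and the equation for $W$ shows that the two maps form an instrument on $\check{\mathscr A}$.

The same equation shows that $E$ vanishes on $\ker W$, as does $W^{1/2}K$ for every Kraus operator $K$ of $\mathcal T$. Hence $\check{\mathcal M}_0\Theta=\lambda\Theta\mathcal T$, and
$$\check{\mathcal M}_1\check{\mathcal M}_0^t(\tau_j)=\frac{\lambda^th_j(t)}{Z_j}\,\tau_N.$$
Both models thus have the waiting-time laws (1), and both reset to the state of index $N$ after outcome $1$. These facts determine the probability of every record. We conclude by taking $\Phi(\rho)=\sum_j\rho_{jj}\tau_j$. ∎

We can now solve Problem 1 for the family, up to a constant factor.

**Theorem.** *Let $N\ge4$ and $0<\varepsilon\le1/(128N^2)$. Every reduction of $\Sigma_{N,\varepsilon}$ has more than $\sqrt{N/2}$ levels. There is a reduction, with $\Phi$ CP and trace-preserving, for which*
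$$\dim\check{\mathscr A}\le2\sqrt N+O(\log N).$$
*The implied constant is absolute.*

*Proof.* The lower bound is Proposition 5. For the upper bound, take $p,q$ as in Proposition 6 and write
$$h_N=\tfrac14\big(2x^2-P_p\big)+\tfrac14\big(2x^2-P_q\big)+\big(\varepsilon x+\tfrac14P_p+\tfrac14P_q\big).$$
Since $q\le\sqrt N+2\le2\sqrt N$, we have $\varepsilon\le1/(8q^4)$, and so $\kappa=\varepsilon pq\le1/(8q^2)$. Proposition 6 therefore applies to the last term, with $b_m=P_m/4$. Proposition 7 covers the first two terms. Thus $h_N$ has size $p+q+72J+112$, where $p+q\le2\sqrt N+3$. Proposition 8 completes the proof. ∎

*Remark 2.* The construction places a simple zero at time $N$ using $d\le(2+o(1))\sqrt N$ levels. The threshold $2d^2$ in Proposition 4 therefore cannot be replaced by $cd^2$ for any $c<1/4$.

## VI. Applications

### A. Reductions by projection

When a reduced model is obtained by factoring a projection, as in [1], [2], the map $\Phi$ is onto the reduced algebra. This property alone rules out the square-root saving. The following is a noncommutative counterpart of [9, Theorem 4.2].

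**Proposition 9.** *Let $0<\varepsilon\le1$. A reduction of $\Sigma_{N,\varepsilon}$ in which $\Phi$ is onto $\check{\mathscr A}$ has $d\ge N$ levels.*

*Proof.* Let $E_t=\lambda^{-t}\check{\mathcal M}_0^{\dagger t}\check{\mathcal M}_1^\dagger(\mathbb 1)\ge0$. By (1), $\Phi^\dagger(E_t)=D_{\mathrm{ev}_t}$, which is quadratic in $t$. Since $\Phi^\dagger$ is injective, $E_t=E(t)$ for a Hermitian matrix polynomial $E(s)$ of degree at most two. Moreover,
$$\operatorname{tr}\big[E(s)\,\Phi(|j\rangle\langle j|)\big]=h_j(s)/Z_j$$
for all real $s$. So $E(j-\varepsilon/2)$ has a negative eigenvalue for each $j=1,\dots,N$.

By Rellich's theorem [19, Ch. II, §6], the eigenvalues of a Hermitian matrix polynomial can be labelled as real-analytic functions $\mu_i(s)$ on $\mathbb R$. Let $\chi$ be the product of those that are not identically zero. Up to sign, $\chi$ is a coefficient of the characteristic polynomial of $E(s)$. It is therefore a nonzero polynomial of degree at most $2d$.

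All the $\mu_i$ are nonnegative on $\mathbb N$. Each interval $[j-1,j]$ with $1\le j\le N$ thus contains a maximal open interval on which some $\mu_i$ is negative, and this $\mu_i$ vanishes at both its endpoints. If two such intervals for the same $\mu_i$ share an endpoint, that zero has order at least two. Hence $\chi$ has at least $2N$ zeros counted with multiplicity, and $2N\le2d$. ∎

Algorithm 1 of [1] is thus within three levels of optimal among projection methods on this family.

### B. Perfect and imperfect measurements

Let $0<\varepsilon\le1$, and suppose that the reduced map $\check{\mathcal M}_0$ has a single Kraus operator $K$. The entries of $K^t$ agree with exponential polynomials for $t\ge d$, so on that range $h_N$ is a sum of squared moduli of exponential polynomials. If $d\le N$, each of them vanishes at $N$, and (5) gives $h_N'(N)=0$, a contradiction. Such a model therefore needs more than $N$ levels. The saving in the Theorem requires an unmonitored environment.

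The lower bound also survives small read-out errors. For $0<\eta<1/2$, replace $\mathcal M_k$ by $(1-\eta)\mathcal M_k+\eta\mathcal M_{1-k}$. The two maps span the same space as before, so $\mathscr N^\perp$ is unchanged. Every record now has positive probability.

For fixed $N$, $\varepsilon>0$ and $\lambda$, and all sufficiently small $\eta$, every reduction still has more than $\sqrt{N/2}$ levels. Otherwise there would be models with a fixed $d\le\sqrt{N/2}$ along a sequence $\eta\to0$. Two-outcome instruments and states on $\mathbb C^d$ form a compact set, and a limit point would contradict Proposition 5. This argument gives no explicit threshold for $\eta$.

### C. Sensitivity to the parameter, and a classical example

At $\varepsilon=0$, the sequence $h_N=x^2$ is realized on a qubit by (R3). Proposition 8 then gives a reduction on at most four levels, for every $N$. An arbitrarily small $\varepsilon>0$ raises the optimum above $\sqrt{N/2}$. By Proposition 2, neither $\dim\mathscr N^\perp$ nor the output algebra detects this change.

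Proposition 4 also applies to the impulse response of Benvenuti and Farina [7],
$$f(t)=1-4\,(2/5)^{t-N+2}+3\,(1/5)^{t-N+2},$$
which has a simple zero at $t=N-1$. Every CP realization of it needs more than $\sqrt{(N-1)/2}$ levels.

## VII. Conclusions

We showed that the size of an exact CP reduction is not bounded by any function of the linear order and the number of outcomes, already for order three and two outcomes. For an explicit family with a small parameter, we determined the optimal size up to a factor $2\sqrt2+o(1)$. It is quadratically smaller than what any projection achieves. The underlying criterion, Proposition 4, needs no irreducibility or invertibility assumption and can be checked on the linear filter alone.

Three questions remain open here: the sharp constant, the optimal size when $\varepsilon$ is of order one, and whether a commutative reduced model can also reach order $\sqrt N$.
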